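\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\SetKwBlock{RoundOne}{Round 1:}{end}
\SetKwBlock{RoundTwo}{Round 2:}{end}
\SetKwBlock{AtSite}{Site $i$:}{end}
\SetKwBlock{AtCoord}{Coordinator:}{end}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1} }

\begin{document}

\title{\Large\bf Tight Bounds for Heavy Hitter Estimation in Distributed Models:\\ A Phase Transition at $p=3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication needed to estimate the frequency of each element within $\eps\ell_p$ when non-negative data are spread over $k$ sites. Huang, Xiong, Zhu and Wei (STOC 2025) solved this $\ell_p$ heavy hitter problem with $\tilde O(k^{p-1}/\eps^p)$ bits for $p\ge2$. We show that, apart from an additive $k$, their bound extends exactly as far as $p=3/2$. For every fixed $p\ge1$, for $\eps$ below an absolute constant, and for large enough universe and data size, the randomized complexity is
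\[
\tilde\Theta\Big(k+\frac{\sqrt k+k^{p-1}}{\eps^p}\Big)
\]
in both the coordinator model and the distributed tracking model with oblivious, insertion-only streams. The exponent of $k$ thus stays at $1/2$ on the whole interval $1\le p\le 3/2$. The main step is an $\Omega(\sqrt k/\eps^p)$ lower bound that holds for any number of rounds. For $1<p<3/2$ it depends on the channels being private, and it is false if the coordinator can broadcast.

The same proofs determine the complexity for every symmetric norm with unbounded fundamental function, up to logarithmic factors and a constant rescaling of $\eps$. For $\ell_p$ in the coordinator model, two rounds suffice. We also show that two other features of the algorithm of Huang et al.\ stop at $p=2$. For $1\le p\le2$, one round costs $\tilde\Theta(k/\eps^p)$ bits, and error relative to the local norms costs $\tilde\Theta(k+k^{p/2}/\eps^p)$ bits.
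\end{abstract}

\section{Introduction}

When a data set is stored at many locations, the cost of computing its statistics is often dominated by communication. In the \emph{coordinator model}, site $i\in[k]$ holds a non-negative frequency vector $v^{(i)}$ and has a private channel to a coordinator, who wants information about $v=\sum_i v^{(i)}$. In the \emph{distributed tracking model}~\cite{CMY08}, elements arrive at the sites one at a time, and the coordinator must keep its answer up to date.

This paper is about the $\ell_p$ heavy hitter problem ($\ell_p$-HH) as formulated by Huang, Xiong, Zhu and Wei~\cite{HXZW25}: estimate each $v_j$ with additive error $\eps\ell_p(v)$. The problem is also called frequency estimation or point query. It asks for more than a list of the frequent elements.

Two cases are understood. For $p=1$ the complexity is $\tilde\Theta(k+\sqrt k/\eps)$~\cite{HYLC11,HYZ12,WZ12}.\footnote{The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(nmk/\eps)$, where $n$ is the universe size and $m$ bounds the total number of elements. Constants may depend on $p$.} For $p\ge2$, Huang et al.~\cite{HXZW25} obtained the near-optimal bound $\tilde O(k^{p-1}/\eps^p)$ in both models. Their static algorithm has two further properties. It uses a single round, and its error is only $\eps\ell_p'$, where $\ell_p'=(\sum_i\|v^{(i)}\|_p^p)^{1/p}\le\ell_p$. The second property, at $p=2$, is the basis of their framework.

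For the closely related problem of estimating $F_p=\ell_p^p$, the factor $k^{p-1}$ is now known to be correct below $p=2$ as well. Woodruff and Zhang~\cite{WZ12} proved a lower bound of $\Omega(k^{p-1}/\eps^2)$ for all $p>1$. It was matched for $p\ge2$ in~\cite{EKMWZ24,HXZW25,LSWXZ25}, and Woodruff, Xie and Zhou~\cite{WXZ26} recently achieved $\tilde O(k+k^{p-1}/\eps^2)$ for $1<p<2$. One might therefore expect $\ell_p$-HH to cost $\tilde O(k+k^{p-1}/\eps^p)$ for all $p>1$.

To our knowledge, the complexity of $\ell_p$-HH was not known for any $1<p<2$. Count sketch costs $\tilde O(k/\eps^p)$ bits~\cite{CCF02,JST11}, and the coordinate estimator used in~\cite{WXZ26} costs $\tilde O(k+k^{p-1}/\eps^2)$ bits at accuracy $\eps$. There are two standard sources of hardness. Multiparty disjointness~\cite{BJKS04,Gro09,Jay09} gives $k^{p-1}/\eps^p$. The approximate counting instances of~\cite{HYZ12,WZ12}, rescaled to $\ell_p$, give $k^{1-p/2}/\eps^p$ for small $\eps$. At $p=4/3$ these results leave the coefficient of $1/\eps^p$ anywhere between $k^{1/3}$ and $k$.

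\subsection{Our Results}

Our lower bounds for $\ell_p$ assume that $\eps$ is below an absolute constant and that $n,m\ge2(k/\eps)^p$. Protocols may use public randomness, and streams are insertion-only and fixed in advance.

\paragraph{Lower bound.} For every $p\ge1$, we prove that $\ell_p$-HH requires
\[
\Omega\Big(k+\frac{\sqrt k+k^{p-1}}{\eps^p}\Big)
\]
bits in either model, with no restriction on rounds (Corollary~\ref{cor:lp}). The term $\sqrt k/\eps^p$ is new for $1<p<3/2$. It rules out extending the bound of~\cite{HXZW25} to any such $p$, in contrast with $F_p$ estimation.

\paragraph{Matching algorithms.} For $1\le p\le2$ we match the lower bound, up to logarithmic factors, with two rounds in the coordinator model (Theorem~\ref{thm:two}). We match it for all $p\ge1$ in the tracking model (Theorem~\ref{thm:track}). In particular, $\tilde O(k+k^{p-1}/\eps^p)$ bits do suffice for every $p\ge3/2$.

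\paragraph{Symmetric norms.} The lower bound and the tracking algorithm apply to error $\eps\|v\|$ for a general symmetric norm. Let $\phi(N)$ be the norm of a vector of $N$ ones. This is the \emph{fundamental function} of the norm, and we assume that $\phi(1)=1$ and that $\phi$ is unbounded. For $0<\eps\le1$ define, with $N$ ranging over positive integers,
\begin{equation}\label{eq:Phi}
\begin{gathered}
A(k,\eps)=\max\{N:\phi(kN)\le k/\eps\},\qquad
B(k,\eps)=\max_{N:\ \phi(N)\le1/\eps}\ \frac{kN}{1+\eps^2\phi(N)\phi(kN)},\\
\Phi(k,\eps)=k+A(k,\eps)+B(k,\eps).
\end{gathered}
\end{equation}
There is an absolute constant $c_0$ such that, for $\eps\le1/c_0$ and $n,m\ge2kA(k,\eps)$, the complexity in both models lies between $\Omega(\Phi(k,c_0\eps))$ and $\tilde O(\Phi(k,\eps/8))$ (Theorems~\ref{thm:lower} and~\ref{thm:track}). The hidden factors do not depend on the norm. This is in the spirit of the characterization by B{\l}asiok et al.~\cite{BBCKY17}, which concerns the space needed to estimate a symmetric norm of a single stream.

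\paragraph{Local error and one round.} Neither of the two additional properties in~\cite{HXZW25} can be kept at optimal cost when $1<p<2$. Theorem~\ref{thm:variants} gives the price of each. It also shows that, for $\eps\le k^{-1/2}$, a one-round protocol remains suboptimal even if the sites are told the scale of the norm. Table~\ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\caption{The exponent $\theta$ for which $\ell_p$-HH costs $\tilde\Theta(k+k^\theta/\eps^p)$. The last column is from~\cite{HXZW25}. The last three rows refer to the coordinator model.}
\label{tab:summary}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting} & $1\le p\le3/2$ & $3/2\le p\le2$ & $p\ge2$\\ \hline
Two or more rounds, or tracking & $1/2$ & $p-1$ & $p-1$\\ \hline
Error $\eps\ell_p'$, two or more rounds & $p/2$ & $p/2$ & $p-1$\\ \hline
One round, known scale ($\eps\le k^{-1/2}$) & $p/2$ & $p/2$ & $p-1$\\ \hline
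One round & $1$ & $1$ & $p-1$\\ \hline
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{The hard instance.} Take $N$ \emph{targets}, each held by about $s$ sites, and about $kN$ \emph{decoys}, each held by one site. A site holds about $N$ elements and cannot tell which of them are targets. To estimate the targets within $O(\sqrt s)$, the coordinator has to find a constant fraction of their occurrences. The sites could send all their elements, or the coordinator could send the list of targets to every site. Both options take about $kN$ messages, and we prove that every protocol needs $\Omega(kN)$ bits.

The $F_p$ value of this input is about $Ns^p+kN$. If $s=k^{1/p}$, the decoys change it by only a constant factor. The condition $\eps(kN)^{1/p}\approx\sqrt s$ then gives $kN\approx s^{p/2}/\eps^p=\sqrt k/\eps^p$. The dependence on $p$ cancels in the exponent of $k$, which explains why that exponent is constant on an interval.

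\paragraph{Proving the lower bound.} The closest earlier argument is the $F_0$ lower bound of Woodruff and Zhang~\cite{WZ12}, which composes one approximate counting problem with a two-party disjointness problem on each channel. We need $N$ counting problems at once, and a given site contributes to only an $s/k$ fraction of them. We first use an inequality of Jayram~\cite{Jay09}, in the manner of Braverman et al.~\cite{BGMNW16}, to show that the transcript must be sensitive to single occurrences of a target. We then exchange the names of the target and one decoy. By a cut-and-paste argument~\cite{BJKS04}, this sensitivity forces information across the site's channel even when the site does not hold the target, which gains a factor $k/s$. As in~\cite{BEOPV13}, we count information on each channel and in both directions.

\paragraph{The algorithms.} The tracking algorithm rounds each local count to a randomly shifted grid. A site reports the grid points above a cutoff on its own initiative. It reports those below the cutoff only on request, and the coordinator makes requests only for elements that a coarse estimate shows to be large. Since the shifts are public, the coordinator knows which sites to ask. Balancing reports against requests produces the term $B$ in~\eqref{eq:Phi}.

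With only two rounds, the large elements must be found before the sites know anything about the norm. We let a few random sites send long messages in the first round. This finds the elements that occur at many sites, and sampling in the second round handles the others.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The universe is $[n]$. Site $i$ holds $v_{ij}\in\mathbb Z_{\ge0}$ copies of element $j$. We write $v_j=\sum_iv_{ij}$ and assume $\sum_jv_j\le m$. An input is \emph{binary} if every $v_{ij}$ is $0$ or $1$. We put $x^+=\max\{x,0\}$ and $\lambda=c\log(2nmk/\eps)$ for a large absolute constant $c$. ``With high probability'' (w.h.p.) means with probability at least $1-(2nmk/\eps)^{-10}$. Throughout, $c_0=20000$.

\paragraph{Problem definition.} A protocol has \emph{error} $\Delta$ on an input if, for each $j$, its estimate satisfies $|\hat v_j-v_j|\le\Delta$ with probability at least $2/3$. The $\|\cdot\|$-HH problem asks for error $\eps\|v\|$ on every input, where $0<\eps<1$. A tracking protocol must meet this requirement at each time. The \emph{cost} of a protocol is the maximum over inputs of the expected number of bits sent in both directions.

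In the coordinator model, the coordinator chooses which site to talk to next. In an $r$-round protocol, every site sends a nonempty message in each of $r$ rounds, and the coordinator may send messages between rounds. In the tracking model we use the conventions of~\cite{HYZ12}: communication is instantaneous, and a site acts only when it receives an element or a message. A tracking protocol of cost $C$ gives a static protocol of cost $O(C+k)$, in which the sites replay their inputs one after another.

\paragraph{Symmetric norms.} A norm on finitely supported real sequences is \emph{symmetric} if it is invariant under permutations and sign changes. It is then monotone on non-negative vectors. Its fundamental function is non-decreasing, with $\phi(0)=0$ and $\phi(dN)\le d\phi(N)$ for positive integers $d$. We always assume that $\phi(1)=1$ and that $\phi$ is unbounded.

\begin{lemma}\label{lem:mass}
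Let $v\ge0$ and $\|v\|\le W$. For an integer $K\ge1$, let $a=W/\phi(K)$. Then any $K$ coordinates of $v$ sum to at most $Ka$, and $\sum_j(v_j-a)^+\le Ka$.
\end{lemma}

\begin{lemma}\label{lem:eval}
For the $\ell_p$ norm with $p\ge1$, and $0<\eps\le1$, we have $\Phi(k,\eps)=\Theta\big(k+(\sqrt k+k^{p-1})/\eps^p\big)$.
\end{lemma}

\paragraph{Transcripts and Hellinger distance.} In lower bounds we may assume that all randomness $R$ is public. Let $\Pi_i$ be the sequence of messages on channel $i$, and let $\Pi=(\Pi_1,\dots,\Pi_k)$. The output is a function of $(R,\Pi)$. A sequence of messages of total length $l$ has a prefix-free encoding of length $O(l+1)$. Hence a protocol of cost $C$ satisfies, under any input distribution,
\begin{equation}\label{eq:entropy}
H(\Pi\mid R)\le\sum_iH(\Pi_i\mid R)=O(C+k).
\end{equation}
For fixed $R$ we use the usual rectangle properties. The inputs that produce a given value of $\Pi$ form a product over the sites. The inputs that produce a given value of $\Pi_i$ form a rectangle between site $i$ and the other sites. Moreover, $\Pi$ is determined by $\Pi_i$ and the inputs of the other sites.

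Let $h^2(P,Q)=\frac12\sum_\tau(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$. The distance $h$ is a metric, obeys data processing, and satisfies $h^2\ge\mathrm{TV}^2/2$. If two joint laws have the same first marginal, their $h^2$ is the average $h^2$ of the conditional laws. Suppose $T$ has law $P$, and law $P_x$ given $X=x$. Since KL divergence dominates $h^2$,
\begin{equation}\label{eq:info}
\E\,h^2(P_X,P)\le I(X;T).
\end{equation}
By the triangle inequality it follows that
\begin{equation}\label{eq:info2}
h^2(P_x,P_{x'})\le8I(X;T)\qquad\text{if }\Pr[X=x]\ge\tfrac14\text{ and }\Pr[X=x']\ge\tfrac14 .
\end{equation}

\begin{lemma}[Jayram~\cite{Jay09}]\label{lem:jayram}
Fix a deterministic protocol and two input laws $\mu_i,\mu_i'$ for each site. For $S\subseteq[k]$, let $P_S$ be the law of $\Pi$ when the inputs are independent, with law $\mu_i'$ for $i\in S$ and $\mu_i$ otherwise. Then $h^2(P_\emptyset,P_S)\le4\sum_{i\in S}h^2(P_\emptyset,P_{\{i\}})$.
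\end{lemma}

\paragraph{Known lower bounds.} We need two known bounds, stated here for the per-element guarantee. The first is essentially in~\cite{HYZ12}. The second is the multiparty disjointness bound~\cite{BJKS04,Gro09,Jay09}.

\begin{lemma}\label{lem:k}
In either model, a protocol with error $\eps\|v\|$ on all inputs has cost $\Omega(k)$, provided $m\ge k$.
\end{lemma}

\begin{lemma}\label{lem:disj}
Let $1\le r\le k$ and $d\ge1$ be integers. Suppose a static protocol has error $r/3$ on all binary inputs over $[d]$ in which one frequency is at most $r$ and the others are at most $1$. Give each element of $[d]$, independently with probability $1/2$, to a uniformly random site in $[r]$. Under this distribution, $H(\Pi\mid R)=\Omega(d/r)$.
\end{lemma}

All lemmas of this section are proved in Appendix~\ref{app:prelim}.

\section{Lower Bounds for Distributed Heavy Hitters}

\subsection{Targets and Decoys in Coordinator Model}

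We first show that a protocol can detect a small bias in the inputs only if it is sensitive to the inputs of individual sites.

\begin{lemma}\label{lem:bias}
In the setting of Lemma~\ref{lem:jayram}, let $0\le\gamma\le1/4$. Suppose that for each $i\in S$ there are probability laws $\mu_i^1,\mu_i^0$ with
\[
\mu_i\ge\tfrac14(\mu_i^1+\mu_i^0),\qquad \mu_i'=\mu_i+\gamma(\mu_i^1-\mu_i^0).
\]
Let $Q_i^1$ and $Q_i^0$ be the laws of $\Pi$ when site $i$ uses $\mu_i^1$ and $\mu_i^0$, respectively, and every other site $i'$ uses $\mu_{i'}$. Then
$h^2(P_\emptyset,P_S)\le32\gamma^2\sum_{i\in S}h^2(Q_i^1,Q_i^0)$.
\end{lemma}

\begin{proof}
We have $P_{\{i\}}-P_\emptyset=\gamma(Q_i^1-Q_i^0)$ and $P_\emptyset\ge(Q_i^1+Q_i^0)/4$. Using $(x-y)^2\le2(x+y)(\sqrt x-\sqrt y)^2$,
\[
h^2(P_\emptyset,P_{\{i\}})\le\frac12\sum_\tau\frac{(P_{\{i\}}(\tau)-P_\emptyset(\tau))^2}{P_\emptyset(\tau)}
\le2\gamma^2\sum_\tau\frac{(Q_i^1(\tau)-Q_i^0(\tau))^2}{Q_i^1(\tau)+Q_i^0(\tau)}\le8\gamma^2h^2(Q_i^1,Q_i^0).
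\]
Now apply Lemma~\ref{lem:jayram}.
\end{proof}

\paragraph{The input distribution.} Fix integers $N\ge1$ and $1\le s\le k$, and let $g=\lfloor k/s\rfloor$. We use $sg$ sites, divided into $s$ groups of size $g$, and leave any other sites empty. The universe consists of $N$ blocks of $sg+1$ elements each.

Each block $b$ has an independent \emph{configuration} $G_b$, made of two independent parts. The first is a uniformly random \emph{labeling} of the block, which names one element the target $J_b$ and assigns a distinct decoy to each of the $sg$ sites. The second is a uniformly random \emph{carrier} in each group. Given $G=(G_1,\dots,G_N)$, the holdings $X_{ib}$ of site $i$ in block $b$ are independent, with the following probabilities. The symbol $\bot$ means that the site holds nothing from the block.
\[
\begin{array}{l|ccc}
 & \text{the target} & \text{its own decoy} & \bot\\ \hline
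\text{carrier} & 1/4 & 1/4 & 1/2\\
\text{other site} & 0 & 1/4 & 3/4
\end{array}
\]
Call this distribution $\nu$. A site sees only the elements it holds. Let $\nu_b$ be the same distribution, except that each carrier of block $b$ holds $J_b$ with probability $1/4+\gamma$ and $\bot$ with probability $1/2-\gamma$.

Call a binary input an \emph{$(N,s)$-input} if each site holds at most $N$ elements and $v$ is bounded coordinatewise by a vector with $N$ entries equal to $s$ and $kN$ entries equal to $1$. The distributions $\nu$ and $\nu_b$ produce only $(N,s)$-inputs. The purpose of the carriers is to make this true with probability one.

For fixed $R$ and $G$, let $Q^1_{ib}$ and $Q^0_{ib}$ be the laws of $\Pi$ under $\nu$ when $X_{ib}$ is set to $J_b$ and to $\bot$, respectively. Let $\mathcal C_{ib}$ be the event that $i$ is a carrier of block $b$, and define
\[
\delta_{ib}=\E_G\big[\mathbf 1(\mathcal C_{ib})\,h^2(Q^1_{ib},Q^0_{ib})\big].
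\]
The next lemma is the main step. Its factor $1/g$ says that a channel also pays for the blocks in which its site is not a carrier.

\begin{lemma}\label{lem:channel}
For every fixed $R$ and each of the $sg$ sites $i$, we have $\sum_{b=1}^N\delta_{ib}\le120H(\Pi_i)/g$, where the entropy is taken under $\nu$.
\end{lemma}

\begin{proof}
Write $X_b=X_{ib}$, and let $Y_b$ consist of $G_b$ and the holdings of all other sites in block $b$. The pairs $(X_b,Y_b)$ are independent over $b$. Put $X=(X_b)_b$ and $Y=(Y_b)_b$. The event $\Pi_i=\tau$ has the form $\{X\in\mathcal A_\tau,\ Y\in\mathcal B_\tau\}$. Following the direct sum argument of~\cite{BBCR10}, let $V_b=(X_{<b},Y_{>b})$ and
\[
I_b=I(X_b;V_b,\Pi_i\mid Y_b),\qquad I_b'=I(Y_b;V_b,\Pi_i\mid X_b).
\]
Independence of the blocks gives
$I_b\le I(X_b;X_{<b},Y_{\ne b},\Pi_i\mid Y_b)=I(X_b;\Pi_i\mid X_{<b},Y)$,
and likewise $I_b'\le I(Y_b;\Pi_i\mid Y_{>b},X)$. By the chain rule,
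\begin{equation}\label{eq:sum}
\sum_bI_b\le H(\Pi_i),\qquad\sum_bI_b'\le H(\Pi_i).
\end{equation}

Fix $b$. Let $x$ be an element of the block or $\bot$, and let $y$ be a value of $Y_b$. Define $\Gamma_{x,y}$ as the law of $(V_b,\Pi_i)$ when $(X_b,Y_b)$ is set to $(x,y)$ and the other blocks are drawn from $\nu$. Given $V_b$, the variables $X_{>b}$ and $Y_{<b}$ are independent. Therefore
\begin{equation}\label{eq:product}
\begin{split}
\Gamma_{x,y}(w,\tau)=\Pr[V_b=w]&\cdot\Pr[(X_{<b},x,X_{>b})\in\mathcal A_\tau\mid V_b=w]\\
&\cdot\Pr[(Y_{<b},y,Y_{>b})\in\mathcal B_\tau\mid V_b=w].
\end{split}
\end{equation}
This gives the cut-and-paste identity $h(\Gamma_{x,y},\Gamma_{x',y'})=h(\Gamma_{x,y'},\Gamma_{x',y})$. Let $J(y)$ be the target and $D(y)$ the decoy of site $i$ under $y$, and put
\[
\psi(y)=h^2(\Gamma_{J(y),y},\Gamma_{\bot,y}).
\]

\paragraph{Passing to one channel.} Draw $(X,Y)$ from $\nu$ conditioned on $\mathcal C_{ib}$, and consider two experiments. One overwrites $X_b$ with $J_b$, and the other overwrites it with $\bot$. The squared Hellinger distance between the two laws of $(G,\Pi)$ is $\E[h^2(Q^1_{ib},Q^0_{ib})\mid\mathcal C_{ib}]$. Between the two laws of $(Y_b,V_b,\Pi_i)$ it is $\E[\psi(Y_b)\mid\mathcal C_{ib}]$.

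Given $(Y_b,V_b,\Pi_i)=(y,w,\tau)$, the law of $Y_{<b}$ is the same in both experiments. Indeed, by the independence used in~\eqref{eq:product}, it is the law of $Y_{<b}$ given $V_b=w$ and $(Y_{<b},y,Y_{>b})\in\mathcal B_\tau$. Also $(G,\Pi)$ is a function of $(Y,\Pi_i)$. Data processing therefore gives
\begin{equation}\label{eq:one}
\delta_{ib}\le\E[\mathbf 1(\mathcal C_{ib})\,\psi(Y_b)].
\end{equation}

\paragraph{The carrier is hidden.} The value $\psi(Y_b)$ depends only on the labeling of block $b$ and on the other sites' holdings in it. Condition on these. If another site in the group of $i$ holds the target, then $i$ is not the carrier. Otherwise, by the table, the likelihood of these holdings when any other given member of the group is the carrier is at least $2/3$ of their likelihood when $i$ is. So the conditional probability of $\mathcal C_{ib}$ is at most $1/(1+\frac23(g-1))\le3/(2g)$. With~\eqref{eq:one},
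\begin{equation}\label{eq:hidden}
\delta_{ib}\le\frac3{2g}\,\E\,\psi(Y_b).
\end{equation}

\paragraph{Exchanging the target and the decoy.} Obtain $y^*$ from $y$ by exchanging the names of the elements $J(y)$ and $D(y)$, both in the labeling and in the other sites' holdings. Then $Y_b^*$ has the same law as $Y_b$, and $D(y^*)=J(y)$. Write $x=J(y)$. The triangle inequality and cut-and-paste give
\begin{align*}
h(\Gamma_{x,y},\Gamma_{\bot,y})
&\le h(\Gamma_{x,y},\Gamma_{\bot,y^*})+h(\Gamma_{\bot,y^*},\Gamma_{\bot,y})\\
&=h(\Gamma_{x,y^*},\Gamma_{\bot,y})+h(\Gamma_{\bot,y^*},\Gamma_{\bot,y})\\
&\le h(\Gamma_{D(y^*),y^*},\Gamma_{\bot,y^*})+2h(\Gamma_{\bot,y^*},\Gamma_{\bot,y}).
\end{align*}
In the last line, site $i$ never holds the target. We bound its two terms separately.

Given any value $y$ of $Y_b$, the holding $X_b$ equals each of $D(y)$ and $\bot$ with probability at least $1/4$. So~\eqref{eq:info2} gives
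$\E\,h^2(\Gamma_{D(Y_b^*),Y_b^*},\Gamma_{\bot,Y_b^*})\le8I_b$.

Let $\bar\Gamma$ be the law of $(V_b,\Pi_i)$ given $X_b=\bot$. Since $\Pr[X_b=\bot\mid Y_b=y]\ge1/2$ for all $y$, inequality~\eqref{eq:info} gives
\[
I_b'\ge\sum_y\Pr[Y_b=y,\ X_b=\bot]\,h^2(\Gamma_{\bot,y},\bar\Gamma)\ge\tfrac12\E\,h^2(\Gamma_{\bot,Y_b},\bar\Gamma).
\]
The triangle inequality through $\bar\Gamma$ then yields $\E\,h^2(\Gamma_{\bot,Y_b^*},\Gamma_{\bot,Y_b})\le8I_b'$.

As $(\alpha+2\beta)^2\le2\alpha^2+8\beta^2$, we conclude that $\E\,\psi(Y_b)\le16I_b+64I_b'$. The lemma follows from~\eqref{eq:hidden} and~\eqref{eq:sum}.
\end{proof}

\begin{theorem}\label{thm:planted}
Let $N\ge1$ and $6400\le s\le k$ be integers, and let $0\le\Delta\le s/16$. If a static protocol of cost $C$ has error $\Delta$ on all $(N,s)$-inputs, then
\[
C+k=\Omega\Big(\frac{kN}{1+\Delta^2/s}\Big).
\]
\end{theorem}

\begin{proof}
Set $\gamma=\max\{20/\sqrt s,\ 4\Delta/s\}\le1/4$. The frequency of $J_b$ has law $\mathrm{Bin}(s,1/4)$ under $\nu$ and $\mathrm{Bin}(s,1/4+\gamma)$ under $\nu_b$. By Chebyshev's inequality, in either case it deviates from its mean by $\gamma s/4$ or more with probability at most $4/(\gamma^2s)\le0.01$. Since $\Delta\le\gamma s/4$, the event $\hat v_{J_b}>s/4+\gamma s/2$ has probability at most $1/3+0.01$ under $\nu$ and at least $2/3-0.01$ under $\nu_b$. The two laws of $(R,G,\Pi)$ thus have total variation distance at least $0.3$, and squared Hellinger distance at least $1/25$.

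Given $(R,G)$, the inputs of the sites are independent. Apply Lemma~\ref{lem:bias} with $S$ the set of carriers of block $b$. Take $\mu_i^1$ and $\mu_i^0$ to be the laws of the input of site $i$ conditioned on $X_{ib}=J_b$ and on $X_{ib}=\bot$. Averaging over $(R,G)$ gives $1/25\le32\gamma^2\sum_i\E_R\,\delta_{ib}$. We sum over $b$ and apply Lemma~\ref{lem:channel}:
\[
\frac N{25}\le32\gamma^2\cdot\frac{120}g\sum_iH(\Pi_i\mid R).
\]
By~\eqref{eq:entropy}, $C+k=\Omega(Ng/\gamma^2)$. Finally, $g\ge k/(2s)$ and $\gamma^2s\le400(1+\Delta^2/s)$.
\end{proof}

\subsection{Symmetric Norms in Both Models}

For a general norm, we choose $s$ so that the targets and the decoys contribute equally to $\|v\|$.

\begin{theorem}\label{thm:lower}
Let $\|\cdot\|$ be a symmetric norm with $\phi(1)=1$ and $\phi$ unbounded. Let $\eps\le1/c_0$ and $n,m\ge2kA(k,\eps)$. Every protocol for $\|\cdot\|$-HH, in the coordinator model or the tracking model, has cost $\Omega(\Phi(k,c_0\eps))$. The implied constant is absolute.
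\end{theorem}

\begin{proof}
Let $\eps'=c_0\eps$. By Lemma~\ref{lem:k} and the reduction from tracking, it is enough to show that a static protocol of cost $C$ has $C+k=\Omega(A(k,\eps'))$ and $C+k=\Omega(B(k,\eps'))$.

First let $N=A(k,\eps')$, and use Lemma~\ref{lem:disj} with $r=k$ and $d=kN$. Its inputs have norm at most $k+\phi(kN)\le k+k/\eps'$, so the error is at most $2k/c_0\le k/3$. Hence $C+k=\Omega(N)$.

Next let $N$ attain the maximum in $B(k,\eps')$. Then $\eps\phi(N)\le1/c_0$. Put $\rho=\phi(kN)/\phi(N)\le k$. If $\rho<6400$, then $\eps\phi(kN)\le6400/c_0<1/3$. Lemma~\ref{lem:disj} with $r=1$ and $d=kN$ gives $C+k=\Omega(kN)$, which suffices.

If $\rho\ge6400$, take $s=\lfloor\rho\rfloor\ge\rho/2$. Every $(N,s)$-input has norm at most $s\phi(N)+\phi(kN)\le2\phi(kN)$. On these inputs the protocol has error $\Delta=2\eps\phi(kN)$, and
\[
\Delta=2\rho\,\eps\phi(N)\le\frac{4s}{c_0}\le\frac s{16},\qquad
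\frac{\Delta^2}s\le8\eps^2\phi(N)\phi(kN)\le\eps'^2\phi(N)\phi(kN).
\]
Theorem~\ref{thm:planted} gives $C+k=\Omega(B(k,\eps'))$.

In all cases $N\le A(k,\eps)$, because $\phi(N)\le1/\eps$ implies $\phi(kN)\le k/\eps$. Each instance has universe size and total count at most $2kN$, so it fits within $n$ and $m$.
\end{proof}

For $\ell_p$ we have $kA(k,\eps)\le(k/\eps)^p$, and Lemma~\ref{lem:eval} evaluates $\Phi$.

\begin{corollary}\label{cor:lp}
Fix $p\ge1$. If $\eps\le1/c_0$ and $n,m\ge2(k/\eps)^p$, then $\ell_p$-HH has cost $\Omega\big(k+(\sqrt k+k^{p-1})/\eps^p\big)$ in both models.
\end{corollary}

\section{Matching Algorithms}

\subsection{$\ell_p$-HH in Coordinator Model}

Let $1\le p\le2$. It suffices to treat binary inputs. To see this, write $v_{ij}=\sum_l2^lx^l_{ij}$ in base two, and let $x^l_j=\sum_ix^l_{ij}$. Since $2^l\ell_p(x^l)\le\ell_p(v)$, we may solve the at most $1+\log_2m$ binary instances in parallel, each with accuracy $\eps/(1+\log_2m)$, and add the scaled estimates.

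Assume then that site $i$ holds a set $S_i$, and put
\[
\kappa=\max\{\sqrt k,\ k^{p-1}\},\qquad M=\kappa/\eps^p.
\]
In this subsection $s$ ranges over the powers of two in $[1,k]$. Call site $i$ \emph{$s$-small} if $|S_i|\le4Ms/k$. In Algorithm~\ref{alg:two}, the list $\cL_s$ is meant to contain the elements of frequency at least $s$. It can miss some of them when many sites are not $s$-small. We will show that this does not happen for the values of $s$ used in the second round.

\begin{algorithm}[h]
\caption{Two-round $\ell_p$-HH for binary inputs, $1\le p\le2$}\label{alg:two}
\RoundOne{
Each site sends $|S_i|$.\\
For each $s$, each $s$-small site sends $S_i$ with probability $\rho_s=\min\{1,\lambda/s\}$.\\
Let $\cL_s$ consist of the elements that occur in at least $\rho_ss/2$ of the sets sent for $s$.\\
Set $F=\max\{\sum_i|S_i|,\ \max_s|\cL_s|(s/4)^p\}$, $r=\eps F^{1/p}$ and $s_0=\kappa r^{2-p}$.
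}
\RoundTwo{
If $r\ge k$, output $0$ for all elements and stop.\\
If $r^p\le\kappa$, collect all sets $S_i$, output $v$ and stop.\\
The coordinator announces $F$. Let $q(x)=\min\{1,\lambda x/r^2\}$.\\
Each site sends each of its elements with probability $q(s_0)$.\label{line:push}\\
For each $s\ge s_0$ and $j\in\cL_s$, the coordinator asks each site with probability $q(s)$ whether it holds $j$.\label{line:pull}
}
If $j\in\cL_s$ for some $s\ge s_0$, take the largest such $s$ and let $\hat v_j$ be the number of positive answers for $(s,j)$ divided by $q(s)$.\\
Otherwise let $\hat v_j$ be the number of copies of $j$ received in line~\ref{line:push} divided by $q(s_0)$.
\end{algorithm}

\begin{theorem}\label{thm:two}
For $1\le p\le2$ there is a two-round protocol of cost $\tilde O\big(k+(\sqrt k+k^{p-1})/\eps^p\big)$ that, with probability at least $0.9$, estimates all frequencies within $\eps\ell_p(v)$.
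\end{theorem}

\begin{proof}
We show that Algorithm~\ref{alg:two}, with all random choices independent, succeeds w.h.p.\ on binary inputs. By Chernoff bounds, w.h.p.\ each $\cL_s$ contains every element held by at least $3s/4$ of the $s$-small sites, and no element with $v_j<s/4$. Then $F\le F_p(v)$, so $r\le\eps\ell_p(v)$.

If $r\ge k$, the error is at most $k\le r$. If $r^p\le\kappa$, the sites send at most $F=r^p/\eps^p\le M$ elements. We may therefore assume $r^p>\kappa$ and $1<r<k$.

\paragraph{Error analysis.} We have $kr^{3p-4}\le\max\{k,k^{3p-3}\}\le\kappa^3$, which rearranges to $s_0^2\ge kr^p/\kappa$. For $s\ge s_0$, the number of sites that are not $s$-small is therefore at most
\[
\frac{kF}{4Ms}=\frac{kr^p}{4\kappa s}\le\frac s4 .
\]
So $\cL_s$ contains every $j$ with $v_j\ge s$. Consequently, each $j$ is estimated at a rate $q(x)$ with $x\ge s_0$ and $v_j<2x$. Note also that $s_0/r=\kappa/r^{p-1}\ge1$.

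If $q(x)=1$, the estimate is exact. Otherwise it is an unbiased sum of independent terms. Each term is at most $1/q(x)=r^2/(\lambda x)\le r/\lambda$, and the total variance is at most $2x/q(x)=2r^2/\lambda$. By Bernstein's inequality, all errors are at most $r$ w.h.p.

\paragraph{Communication cost.} For each $s$, the first round sends at most $4\lambda M$ elements in expectation. The value $F$ is specified by at most two integers of $O(\lambda)$ bits. Line~\ref{line:push} sends at most $\lambda s_0F/r^2=\lambda M$ elements in expectation. For each $s\ge s_0$, the expected number of questions in line~\ref{line:pull} is at most
\[
k\cdot\frac{4^pF}{s^p}\cdot\frac{\lambda s}{r^2}
\le\frac{16\lambda k}{\eps^p}\,r^{p-2}s_0^{1-p}
=\frac{16\lambda k}{\eps^p}\,\kappa^{1-p}(r^p)^{p-2}
\le\frac{16\lambda k}{\kappa\eps^p}\le16\lambda M .
\]
The last two steps use $r^p>\kappa$ and $\kappa^2\ge k$. There are $O(\lambda)$ values of $s$, and an element takes $O(\lambda)$ bits.
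\end{proof}

\subsection{Symmetric Norms in Distributed Tracking Model}

We first fix a guess $W$ for the norm and let $\Delta=\eps W$. The algorithm will have error $4\Delta$ on every stream, and it will be cheap as long as $\|v\|\le W$. From~\cite{HXZW25} we take the ideas of ignoring local counts below $\Delta/k$, of reporting at random thresholds, and of running all guesses in parallel. Unbiased local estimates for tracking go back to~\cite{HYZ12}. What we add is the division of the thresholds into those reported automatically and those reported on request.

Let $T$ be the least power of two with $T\ge\sqrt k$. The \emph{levels} are $t=0$ and $t=1,2,4,\dots,T$. Their step sizes are $\sigma_0=\Delta/\lambda$ and $\sigma_t=\Delta/(\lambda t)$ for $t\ge1$. Public randomness provides independent uniform shifts $U^t_{ij}\in(0,1]$. The level-$t$ \emph{marks} of $(i,j)$ are the points $\sigma_t(U^t_{ij}+z)$ for $z=0,1,2,\dots$. A mark is \emph{reached} once $v_{ij}$ is at least that value.

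The number of level-$t$ marks in an interval $(a,a+x]$ with $a\ge0$ is $\lfloor x/\sigma_t\rfloor$ or $\lceil x/\sigma_t\rceil$, and its mean is $x/\sigma_t$. Hence $\sigma_t$ times this number is an unbiased estimate of $x$ with
\begin{equation}\label{eq:round}
\text{deviation at most }\sigma_t\quad\text{and}\quad\text{variance at most }\sigma_t\min\{\sigma_t,x\}.
\end{equation}

Each level has a \emph{cutoff} $a_t$. Marks larger than $a_t$ are \emph{high}, and the others are \emph{low}. Set $a_0=\Delta/k$. For $t\ge1$ let
\[
N_t=\max\Big\{N\ge0:\phi(N)\le\frac1{\eps t}\Big\},\qquad
a_t=\begin{cases}W/\phi(kN_t)&\text{if $N_t\ge1$ and }W/\phi(kN_t)\le\sigma_t,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[h]
\caption{Heavy hitter tracking with a guess $W$}\label{alg:track}
\AtSite{
Whenever a high level-$t$ mark of $(i,j)$ is reached, send the report $(j,t)$.\\
After receiving a request $(j,t)$, send one report $(j,t)$ for each low level-$t$ mark of $(i,j)$ already reached, and one whenever another such mark is reached.
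}
\AtCoord{
Maintain $Z^t_j=\sigma_t\cdot(\text{number of reports }(j,t))$.\\
For $t\ge1$, when $Z^0_j\ge2t\Delta$ first holds, declare $j$ \emph{active} at level $t$. Send the request $(j,t)$ to each site $i$ for which $(i,j)$ has a low level-$t$ mark.\\
Output $\hat v_j=Z^t_j$ for the highest level $t\ge1$ at which $j$ is active, or $0$ if there is none.
}
\end{algorithm}

\begin{lemma}\label{lem:guess}
For every fixed stream there is an event $\mathcal E$, holding w.h.p., with the following properties.
\begin{enumerate}
\item On $\mathcal E$, Algorithm~\ref{alg:track} satisfies $|\hat v_j-v_j|\le4\Delta$ for all $j$ at all times.
\item If $\Lambda$ is the number of messages sent while $\|v\|\le W$, then $\E[\Lambda\,\mathbf 1(\mathcal E)]=O(\lambda^3\Phi(k,\eps))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the error. The mean of $Z^0_j$ is $\sum_i(v_{ij}-\Delta/k)^+\in[v_j-\Delta,v_j]$. By~\eqref{eq:round}, its variance is at most $\Delta v_j/\lambda$. Bernstein's inequality shows that w.h.p., for all $j$ and all times,
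\[
|Z^0_j-\E Z^0_j|\le\max\{v_j,\Delta\}/8 .
\]
Call this event $\mathcal E_0$. On $\mathcal E_0$, an element that is active at level $t$ has $v_j\ge t\Delta$, and an element that is not has $v_j<4t\Delta$.

For $t\ge1$, let $\bar Z^t_j$ be $\sigma_t$ times the number of level-$t$ marks of $j$ reached at all sites, whether reported or not. It has mean $v_j$ and variance at most $\min\{\sigma_tv_j,k\sigma_t^2\}$. This is at most $8\Delta^2/\lambda$ if $v_j\le8t\Delta$ or $t=T$. Each site's term deviates by at most $\Delta/\lambda$. So w.h.p.\ $|\bar Z^t_j-v_j|\le\Delta$ for all such $j$ and $t$ at all times. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$.

Assume $\mathcal E$. If $j$ is active at no level, then $v_j<4\Delta$. If its highest active level is $t$, then $\hat v_j=\bar Z^t_j$, and either $t=T$ or $v_j<8t\Delta$. This proves the first part.

\paragraph{Communication cost.} Let $v$ be the frequency vector at the last time with $\|v\|\le W$. We will use $\sum_i(v_{ij}-a)^+\le(v_j-a)^+$ for $a\ge0$.

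For level $0$, let $K=k(A(k,\eps)+1)$. Then $\phi(K)>k/\eps$, so $W/\phi(K)<a_0$. By Lemma~\ref{lem:mass}, the expected number of reports is at most $Ka_0/\sigma_0=\lambda(A(k,\eps)+1)$.

Now fix $t\ge1$, and condition on level-$0$ shifts for which $\mathcal E_0$ holds. This fixes the active elements and leaves the level-$t$ shifts uniform. Each element active at level $t$ has $v_j\ge t\Delta$, so there are at most $N_t$ of them. If $N_t=0$, no messages are sent at this level. Otherwise let
\begin{equation}\label{eq:eta}
\eta=\frac W{\sigma_t\phi(kN_t)}=\frac{\lambda t}{\eps\phi(kN_t)}\le\frac\lambda{\eps^2\phi(N_t)\phi(kN_t)} .
\end{equation}

Suppose $\eta\le1$, so that $a_t=\eta\sigma_t$. By Lemma~\ref{lem:mass} with $K=kN_t$, the expected number of high marks reached is at most $kN_t\eta$. A pair $(i,j)$ has one low mark with probability $\eta$ and none otherwise. The requests and the reports of low marks therefore number at most $2kN_t\eta$ in expectation.

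Suppose $\eta>1$, so that all marks are low. There are at most $kN_t$ requests. By maximality of $N_t$, we have $\phi(N_t)\ge\phi(N_t+1)/2>1/(2\eps t)$. By Lemma~\ref{lem:mass} with $K=N_t$, the expected number of reports is at most
\begin{equation}\label{eq:replies}
\frac{N_tW}{\phi(N_t)\sigma_t}\le2\lambda t^2N_t\le8\lambda kN_t .
\end{equation}

In both cases the level costs $O(\lambda kN_t\min\{1,\eta\})$ messages in expectation. By~\eqref{eq:eta} and $\phi(N_t)\le1/\eps$, this is $O(\lambda^2B(k,\eps))$. There are $O(\lambda)$ levels.
\end{proof}

We do not need to estimate $\|v\|$ in order to choose $W$. It is enough to abandon each guess when it becomes expensive.

\begin{theorem}\label{thm:track}
For every symmetric norm with $\phi(1)=1$ and $\phi$ unbounded, there is a tracking protocol of cost $\tilde O(\Phi(k,\eps/8))$ with the following guarantee. On every fixed stream, with probability at least $0.9$, it estimates all frequencies within $\eps\|v\|$ at all times. For $\ell_p$ with fixed $p\ge1$, the cost is $\tilde O\big(k+(\sqrt k+k^{p-1})/\eps^p\big)$. The same bounds hold in the coordinator model.
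\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:track} with accuracy $\eps/8$ for each $W=1,2,4,\dots,2^{\lceil\log_2m\rceil}$. Give each instance a budget of $c'\lambda^4\Phi(k,\eps/8)$ messages, for a large constant $c'$. When an instance exhausts its budget, the coordinator stops it, using $k$ more messages. The output is taken from the running instance with the smallest $W$, and is $0$ if there is none. The cost is as claimed, and Lemma~\ref{lem:eval} evaluates it for $\ell_p$.

Apply Lemma~\ref{lem:guess}, Markov's inequality and a union bound over the $O(\lambda)$ instances. With probability at least $0.9$, each instance has error at most $\eps W/2$ while it runs, and is not stopped while $\|v\|\le W$. If $v\ne0$, then $1\le\|v\|\le m$, so an instance with $\|v\|\le W<2\|v\|$ is still running. The error is therefore at most $\eps\|v\|$. If $v=0$, all estimates are $0$.
\end{proof}

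\begin{remark}
Suppose the coordinator could broadcast at the price of a single message, and let $1\le p\le2$. Set $a_t=\infty$ for all $t\ge1$. By~\eqref{eq:replies}, level $t$ then costs $O(\lambda t^2N_t)=O(\lambda t^{2-p}/\eps^p)$ messages. The total is $\tilde O\big(k+(k^{1-p/2}+k^{p-1})/\eps^p\big)$ bits. For $1<p<3/2$ and small $\eps$, this is below the bound of Corollary~\ref{cor:lp} by a power of $k$. That corollary therefore cannot follow from a lower bound in the blackboard model, such as the bounds for $F_p$ and $\ell_1$ heavy hitters in~\cite{WZ12}.
\end{remark}

\section{Local Error and One-Round Protocols}

We return to the two additional properties of the algorithm of~\cite{HXZW25}. We also consider the \emph{known scale} problem, in which all parties are given a number $W\ge\ell_p(v)$ and the allowed error is $\eps W$. A one-round protocol for this problem models any algorithm that announces a threshold and then lets the sites sample on their own.

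\begin{theorem}\label{thm:variants}
Let $1\le p\le2$, $\eps\le1/c_0$ and $n,m\ge2(k/\eps)^p$. In the coordinator model:
\begin{enumerate}
\item The optimal cost for error $\eps\ell_p'$ is $\tilde\Theta(k+k^{p/2}/\eps^p)$, and two rounds achieve it.
\item If $\eps\le k^{-1/2}$, the optimal one-round cost with known scale is $\tilde\Theta(k^{p/2}/\eps^p)$, in the worst case over $W$.
\item The optimal one-round cost of $\ell_p$-HH is $\tilde\Theta(k/\eps^p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bounds. For part 3, every site sends a count sketch with $O(\eps^{-p})$ buckets per row. The sum of the sketches gives error $\eps\ell_p(v)$ for $p\le2$~\cite{CCF02,JST11}.

For parts 1 and 2 we change the exponent in the samplers of~\cite{HYLC11,HXZW25}. Given $W\ge\ell_p'$, let $\sigma=\eps W/\sqrt{3k}$. Send $(j,v_{ij})$ with probability $\min\{1,(v_{ij}/\sigma)^p\}$, and weight it by the inverse of this probability. A term with $v_{ij}\ge\sigma$ is exact, and any other term has variance at most $v_{ij}^{2-p}\sigma^p\le\sigma^2$. Chebyshev's inequality gives error $\eps W$. The expected number of pairs sent is at most $(W/\sigma)^p=O(k^{p/2}/\eps^p)$. In part 1, a first round computes $W\in[\ell_p',2\ell_p']$ with $\tilde O(k)$ bits, and we use accuracy $\eps/2$.

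In each lower bound it suffices to bound $C+k$, since $C=\Omega(k)$ by Lemma~\ref{lem:k} or by the definition of a round.

\paragraph{Lower bound for part 3.} Let $d=\lfloor(3\eps)^{-p}\rfloor$. If site $i$ holds a subset of $[d]$ and the other sites are empty, the error is at most $1/3$. By Lemma~\ref{lem:disj} with $r=1$, a uniformly random subset gives $H(\Pi_i\mid R)=\Omega(d)$. In one round, $\Pi_i$ depends only on $R$ and the input of site $i$. Giving every site a uniformly random subset thus forces $C+k=\Omega(kd)$.

The single-site bound $\Omega(d)$ also holds in parts 1 and 2, with $W=1/(3\eps)$ in the latter. It proves those parts for $k<6400$. From now on let $k\ge6400$ and $L=\lfloor k^{p/2-1}/\eps^p\rfloor$.

\paragraph{Lower bound for part 1.} If $L=0$, the claim is just $C=\Omega(k)$. Otherwise every $(L,k)$-input has $\eps\ell_p'\le\eps(kL)^{1/p}\le\sqrt k$. Theorem~\ref{thm:planted} with $N=L$, $s=k$ and $\Delta=\sqrt k$ gives $C+k=\Omega(kL)$.

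\paragraph{Lower bound for part 2.} Partition $kL+1$ elements uniformly at random into a target $J$ and sets $D_1,\dots,D_k$ of size $L$. Call the partition $G$, and put $S_i=D_i\cup\{J\}$. Under the first distribution, site $i$ holds each element of $S_i$ independently with probability $1/4$. Under the second, the probability for $J$ is raised to $1/4+\gamma$, where $\gamma=20/\sqrt k$.

All these inputs have $\ell_p\le k+(kL)^{1/p}\le2\sqrt k/\eps$, because $\eps\le k^{-1/2}$. With $W=2\sqrt k/\eps$, the error is $2\sqrt k\le\gamma k/4$. As in the proof of Theorem~\ref{thm:planted}, the estimate $\hat v_J$ distinguishes the two distributions, and Lemma~\ref{lem:bias} gives
\[
\frac1{25}\le32\gamma^2\sum_i\E_{R,G}\,h^2(Q_i^1,Q_i^0).
\]
Here $Q_i^1$ and $Q_i^0$ are the laws of $\Pi$ under the first distribution, given $(R,G)$ and given $v_{iJ}=1$ or $v_{iJ}=0$.

In one round the messages are independent given $(R,G)$, so $h^2(Q_i^1,Q_i^0)$ equals the squared distance between the corresponding laws of $\Pi_i$. Given $S_i$, the target is uniform in $S_i$ and independent of the input of site $i$, whose $L+1$ bits are independent. By~\eqref{eq:info2}, for fixed $R$ and $S_i$ the average of $h^2(Q_i^1,Q_i^0)$ is at most
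\[
\frac8{L+1}\sum_{j\in S_i}I(v_{ij};\Pi_i)\le\frac{8H(\Pi_i)}{L+1}.
\]
Averaging over $R$ and $S_i$ and using~\eqref{eq:entropy}, we get $C+k=\Omega((L+1)/\gamma^2)=\Omega(k^{p/2}/\eps^p)$.
\end{proof}

\appendix
\section{Appendix for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Keep $K$ coordinates, set the others to zero, and average over all permutations of the kept coordinates. Neither operation increases the norm. So the mean of the kept coordinates is at most $W/\phi(K)=a$. In particular the $K$th largest coordinate is at most $a$, and only the $K$ largest can contribute to $\sum_j(v_j-a)^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Here $\phi(N)=N^{1/p}$, so $A(k,\eps)=\lfloor k^{p-1}/\eps^p\rfloor$. With $x=\eps^pN\sqrt k$, the quantity maximized in $B(k,\eps)$ is
\[
\frac{\sqrt k}{\eps^p}\cdot\frac x{1+x^{2/p}} .
\]
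For $p\le2$ this is at most $\sqrt k/\eps^p$. For $p\ge2$ we use $B(k,\eps)\le k/\eps^p\le k^{p-1}/\eps^p$ instead. If $\eps^{-p}\ge\sqrt k$, the choice $N=\lfloor\eps^{-p}/\sqrt k\rfloor$ has $x\in[1/2,1]$ and shows $B(k,\eps)\ge\sqrt k/(4\eps^p)$. Otherwise $\sqrt k/\eps^p<k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jayram}]
We recall the argument of~\cite{Jay09}. For disjoint sets $S',S''$, the rectangle property gives $P_{S'}P_{S''}=P_\emptyset P_{S'\cup S''}$ pointwise. Hence $h(P_{S'},P_{S''})=h(P_\emptyset,P_{S'\cup S''})$.

Take an even number $d$ of disjoint sets $S_1,\dots,S_d$, and let $u_a=(\sqrt{P_{S_a}}-\sqrt{P_\emptyset})/\sqrt2$. Then
\[
\sum_{a<b}h^2(P_\emptyset,P_{S_a\cup S_b})=\sum_{a<b}\|u_a-u_b\|_2^2\le d\sum_a\|u_a\|_2^2=d\sum_ah^2(P_\emptyset,P_{S_a}).
\]
A random perfect matching contains each pair with probability $1/(d-1)$. So we can merge the sets in pairs while multiplying $\sum_ah^2(P_\emptyset,P_{S_a})$ by at most $d/(d-1)$. Start from the singletons of $S$, add empty sets until the number of sets is a power of two, and merge until one set remains. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}\le4$.
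\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:k}]
On the empty input, $\hat v_1=0$ with probability at least $2/3$. If the input is one copy of element $1$ at site $i$, then $\hat v_1\ne0$ with probability at least $2/3$. So the two outputs differ with probability at least $1/3$ over $R$. Fix such an $R$.

In the coordinator model, channel $i$ must then be used on the empty input. In the tracking model, either channel $i$ is used before any arrival, or site $i$ speaks if it receives element $1$ before receiving anything else. In both cases channel $i$ is used on the stream that gives one copy of element $1$ to each site in turn. Summing over $i$ shows that the cost is at least $k/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disj}]
Let $O_j\in[r]$ be the site chosen for element $j$, and let $\xi_j$ indicate whether that site receives $j$. The bits $\xi_j$ are independent given $(O,R)$, so $H(\Pi\mid R)\ge\sum_jI(\xi_j;\Pi\mid O,R)$.

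Fix $j$, $R$ and $O_{\ne j}$. For $S\subseteq[r]$, let $P_S$ be the law of $\Pi$ when exactly the sites in $S$ hold $j$ and the other bits are random. The inputs of the sites are independent under this conditioning. By~\eqref{eq:info2} and Lemma~\ref{lem:jayram},
\[
I(\xi_j;\Pi\mid O,R)\ge\frac1{8r}\,\E\sum_{i\in[r]}h^2(P_\emptyset,P_{\{i\}})\ge\frac1{32r}\,\E\,h^2(P_\emptyset,P_{[r]}),
\]
where the expectation is over $(R,O_{\ne j})$. The event $\hat v_j>r/2$ has probability at most $1/3$ when $v_j=0$ and at least $2/3$ when $v_j=r$. So the last expectation is at least $1/18$, and $H(\Pi\mid R)\ge d/(576r)$.
\end{proof}

\end{document}
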